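\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\vol}{\operatorname{vol}}

\begin{document}
\title{\bf An Elementary Proof of the Unlinking Theorem for Symmetric Quasi-convex Polynomials}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent{\bf Abstract}\quad Let $X$ be a standard Gaussian vector in $\R^n$, and let $f$ and $g$ be symmetric quasi-convex polynomials. The unlinking theorem of Hong and Hu says that if $f(X)$ and $g(X)$ are independent, then $f$ and $g$ depend on disjoint sets of coordinates in a suitable orthonormal basis. This note gives a short, self-contained proof that does not use the Gaussian correlation inequality. The main step compares two Gaussian measures near the origin.

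\medskip

\noindent{\bf Keywords}\quad U-conjecture; quasi-convex polynomial; Gaussian measure of small sets

\smallskip

\noindent{\bf Mathematics Subject Classification (2020)}\quad 60E15; 62H05

\section{Introduction and main result}

Throughout, $X$ is a random vector in $\R^n$ whose law is the standard Gaussian measure $\mu_n$. Two functions $f,g$ on $\R^n$ are {\it unlinked} if, for some orthogonal map $L$ and some $0\le k\le n$, the function $f\circ L$ depends only on $x_1,\dots,x_k$ and $g\circ L$ depends only on $x_{k+1},\dots,x_n$. The U-conjecture of Kagan, Linnik and Rao \cite{KLR73} predicts that polynomials $f,g$ are unlinked whenever $f(X)$ and $g(X)$ are independent.

Several known cases involve convexity. Bhandari and DasGupta \cite{BD94} treated symmetric convex functions, under an extra hypothesis that the Gaussian correlation inequality of Royen \cite{Royen} later made unnecessary. Bhandari and Basu \cite{BB06} treated nonnegative convex polynomials, one of which vanishes at the origin. Harg\'e \cite{Har05} treated convex functions in $L^2(\mu_n)$, one of which is real analytic and minimized at the origin. A different class of polynomials, defined through the Ornstein--Uhlenbeck operator, was handled by Malicet et al.\ \cite{MNPP16}.

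Call $f$ {\it symmetric} if $f(-x)=f(x)$ for all $x$, and {\it quasi-convex} if
$$
f(tx+(1-t)y)\le\max\{f(x),f(y)\}\qquad (x,y\in\R^n,\ 0\le t\le1).
$$
The subject of this note is the following theorem of Hong and Hu \cite[Theorem 1.1]{HH20}, which answers a question raised in \cite{BB06}.

\begin{thm}\label{main-thm}
Let $f$ and $g$ be symmetric quasi-convex polynomials on $\R^n$. If $f(X)$ and $g(X)$ are independent, then $f$ and $g$ are unlinked.
\end{thm}

Following \cite{BD94}, Hong and Hu average $f$ and $g$ over some of the coordinates. They show that the averages tend to infinity along rays and write their covariance as an integral over sublevel sets. They then apply the Gaussian correlation inequality, which requires the averages to be quasi-convex, and finish with an argument for strict positivity. Theorem \ref{main-thm} can also be deduced from the equality case of that inequality, which Nakamura and Tsuji \cite[Theorem 1.1]{NT25} obtained through an inverse Brascamp--Lieb inequality.

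The proof below needs neither the averaging nor a correlation inequality. List orthonormal coordinates on which $f$ really depends, followed by those on which $g$ really depends, and evaluate them at $X$. This gives a Gaussian vector $Y$ with unit variances. By independence, the law of $Y$ agrees with the standard Gaussian measure on certain arbitrarily small convex neighbourhoods of the origin. But any correlation among the coordinates of $Y$ would give these sets too much mass. Beyond compactness and the formula for a Gaussian density, the only tools are Fubini's theorem and the inequality of arithmetic and geometric means.

The ingredients have precedents. The subspace in Lemma \ref{lem-1} and the midpoint argument for part (a) come from \cite[Corollaries 2.3 and 2.4]{HH20}; we reprove what we need. Schechtman, Schlumprecht and Zinn \cite[Section 1]{SSZ98} proved the correlation inequality for small sets by bounding parallel sections by the central one and comparing with Lebesgue measure. Case 2 of Lemma \ref{lem-2} is in the same spirit, with a standard crude bound in place of their use of the Pr\'ekopa--Leindler theorem. The determinant bound in that lemma is Hadamard's inequality. Fischer's related inequality is used to detect independence in Milman \cite[Proposition 3.1]{Mil25}.

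\section{Proof of Theorem \ref{main-thm}}

We need one lemma on polynomials and one on Gaussian vectors.

\begin{lem}\label{lem-1}
Let $f$ be a symmetric quasi-convex polynomial on $\R^n$ with $f(0)=0$. Then $S_f:=\{x:f(x)=0\}$ is a linear subspace, and:\\
(a) $f(x+v)=f(x)$ for all $x\in\R^n$ and $v\in S_f$;\\
(b) for every $r>0$ there is $\varepsilon>0$ such that $f(x)\ge\varepsilon$ for all $x\in S_f^\perp$ with $|x|\ge r$.
\end{lem}

\noindent{\bf Proof.} We have $0=f(0)\le\max\{f(x),f(-x)\}=f(x)$ for all $x$. Quasi-convexity on the segment from $0$ to $x$ then gives
\begin{equation}\label{ray}
0\le f(tx)\le f(x)\qquad(0\le t\le1).
\end{equation}
If $v\in S_f$, the polynomial $t\mapsto f(tv)$ vanishes on $[0,1]$, hence on $\R$. So the convex set $S_f=\{f\le0\}$ is closed under scalar multiplication, and is therefore a subspace.

(a) For all real $t$ we have $0\le f(x+tv)\le\max\{f(2x),f(2tv)\}=f(2x)$, and a bounded polynomial in $t$ is constant.

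(b) On the compact set $\{x\in S_f^\perp:|x|=r\}$ the function $f$ is positive, so it is at least some $\varepsilon>0$. By (\ref{ray}), this bound extends to $|x|\ge r$. \hfill$\Box$

\begin{lem}\label{lem-2}
Let $Y$ be a centered Gaussian vector in $\R^m$ whose covariance matrix $\Sigma$ has all diagonal entries equal to $1$. If $\Sigma\ne I_m$, then there is $r>0$ such that
$$
P(Y\in C)>\mu_m(C)
$$
for every nonempty open convex set $C=-C$ contained in the ball $\{|y|\le r\}$.
\end{lem}

\noindent{\bf Proof.} The eigenvalues of $\Sigma$ are nonnegative, have mean $1$, and are not all equal to $1$. By the inequality of arithmetic and geometric means, $\det\Sigma<1$.

{\bf Case 1:} $\det\Sigma>0$. At the origin, the density of $Y$ exceeds that of $\mu_m$ by the factor $(\det\Sigma)^{-1/2}>1$. By continuity it is strictly larger throughout some ball $\{|y|\le r\}$, and we integrate over $C$.

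{\bf Case 2:} $\det\Sigma=0$. Now $Y$ is supported on the range $H$ of $\Sigma$, of dimension $d$ with $1\le d<m$. It has a positive continuous density with respect to the volume $\vol_d$ on $H$. Let $c>0$ be the minimum of this density on the closed unit ball of $H$, and take $0<r<\min\{1,2^{-m}c\}$. Since $C$ is open and contains $0$, the number $w:=\vol_d(C\cap H)$ is positive.

For $a\in C$, symmetry and convexity show that $y\mapsto(y-a)/2$ maps $C\cap(a+H)$ into $C\cap H$. Thus every section of $C$ parallel to $H$ has volume at most $2^dw$. The projection of $C$ onto $H^\perp$ lies in a cube of side $2r$, so Fubini's theorem gives
\begin{equation*}
\mu_m(C)\le\vol_m(C)\le(2r)^{m-d}\,2^dw\le2^mrw<cw\le P(Y\in C).\tag*{$\Box$}
\end{equation*}

\bigskip

\noindent{\bf Proof of Theorem \ref{main-thm}.} If $f$ or $g$ is constant, take $k=0$ or $k=n$, respectively. Otherwise, subtract constants so that $f(0)=g(0)=0$. Choose an orthonormal basis $u_1,\dots,u_k$ of $S_f^\perp$ and an orthonormal basis $u_{k+1},\dots,u_m$ of $S_g^\perp$. Put $Y_i=\langle X,u_i\rangle$. Then $Y=(Y_1,\dots,Y_m)$ is a centered Gaussian vector with covariance matrix $\Sigma=(\langle u_i,u_j\rangle)_{i,j}$. Its blocks $Y'=(Y_1,\dots,Y_k)$ and $Y''=(Y_{k+1},\dots,Y_m)$ have laws $\mu_k$ and $\mu_{m-k}$.

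For $\varepsilon>0$, the sets
$$
A=\Big\{y\in\R^k: f\Big(\sum_{i=1}^k y_iu_i\Big)<\varepsilon\Big\},\quad
B=\Big\{z\in\R^{m-k}: g\Big(\sum_{j=1}^{m-k}z_ju_{k+j}\Big)<\varepsilon\Big\}
$$
are open, symmetric and convex, and they contain the origin. By Lemma \ref{lem-1}(a),
$$
\{Y'\in A\}=\{f(X)<\varepsilon\},\qquad \{Y''\in B\}=\{g(X)<\varepsilon\}.
$$
These two events are independent, so
$$
P(Y\in A\times B)=\mu_k(A)\,\mu_{m-k}(B)=\mu_m(A\times B).
$$
By Lemma \ref{lem-1}(b), the set $A\times B$ lies in any prescribed ball about the origin once $\varepsilon$ is small enough. Lemma \ref{lem-2} therefore forces $\Sigma=I_m$, that is, $u_1,\dots,u_m$ are orthonormal.

Extend them to an orthonormal basis $u_1,\dots,u_n$ of $\R^n$ and set $Lx=\sum_i x_iu_i$. By Lemma \ref{lem-1}(a), $f\circ L$ depends only on $x_1,\dots,x_k$, and $g\circ L$ depends only on $x_{k+1},\dots,x_m$. \hfill$\Box$

\begin{rem}\rm
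The same proof works for quasi-convex polynomials $f,g$ that are both minimized at the origin, whether or not they are symmetric. Normalize $f(0)=g(0)=0$. Lemma \ref{lem-1} used symmetry only to get $f\ge0$, so only the section bound in Case 2 needs a change. By equivalence of norms, there is $M\ge1$ such that $\max_{[-1,0]}|p'|\le M\max_{[0,1]}|p|$ for all polynomials $p$ of degree at most $\max\{\deg f,\deg g\}$. Taking $p(t)=f(tx)$ and using (\ref{ray}) gives $f(-x/M)\le f(x)$, and likewise for $g$. Hence, if $a,y\in C:=A\times B$, then $-a/M\in C$, and by convexity $(y-a)/(M+1)\in C$. Case 2 now holds for these sets with $(M+1)^d$ in place of $2^d$ and $r<\min\{1,(M+1)^{-m}c\}$.
\end{rem}

\begin{rem}\rm
Hong and Hu reach Theorem \ref{main-thm} through a version for symmetric quasi-convex polynomials with $\operatorname{Cov}(f(X),g(X))=0$ \cite[Theorem 2.6]{HH20}. That version follows from Theorem \ref{main-thm} if one does use the Gaussian correlation inequality \cite{Royen}: $\mu_n(K\cap K')\ge\mu_n(K)\mu_n(K')$ for all closed symmetric convex sets $K,K'$. Indeed, this inequality makes
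$$
D(s,t):=P(f(X)\le s,\ g(X)\le t)-P(f(X)\le s)\,P(g(X)\le t)
$$
nonnegative, while Hoeffding's identity gives $\iint_{\R^2}D(s,t)\,ds\,dt=\operatorname{Cov}(f(X),g(X))=0$. By right continuity $D$ vanishes identically, so $f(X)$ and $g(X)$ are independent.
\end{rem}

\begin{thebibliography}{99}

\bibitem{BB06} Bhandari, S. K., Basu, A. On the unlinking conjecture of independent polynomial functions. {\it J. Multivariate Anal.}, 97: 1355--1360 (2006).

\bibitem{BD94} Bhandari, S. K., DasGupta, S. Unlinking theorem for symmetric convex functions. In: {\it Multivariate Analysis and Its Applications}, IMS Lecture Notes--Monograph Series, 24: 137--141 (1994).

\bibitem{Har05} Harg\'e, G. Characterization of equality in the correlation inequality for convex functions, the U-conjecture. {\it Ann. Inst. H. Poincar\'e Probab. Statist.}, 41: 753--765 (2005).

\bibitem{HH20} Hong, H.-J., Hu, Z.-C. Unlinking theorem for symmetric quasi-convex polynomials. arXiv:2012.14568 (2020).

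\bibitem{KLR73} Kagan, A. M., Linnik, Y. V., Rao, C. R. {\it Characterization Problems in Mathematical Statistics}. Wiley, New York, 1973.

\bibitem{MNPP16} Malicet, D., Nourdin, I., Peccati, G., Poly, G. Squared chaotic random variables: new moment inequalities with applications. {\it J. Funct. Anal.}, 270: 649--670 (2016).

\bibitem{Mil25} Milman, E. Gaussian correlation via inverse Brascamp--Lieb. arXiv:2501.11018 (2025).

\bibitem{NT25} Nakamura, S., Tsuji, H. The Gaussian correlation inequality for centered convex sets and the case of equality. arXiv:2504.04337 (2025).

\bibitem{Royen} Royen, T. A simple proof of the Gaussian correlation conjecture extended to multivariate gamma distributions. {\it Far East J. Theoret. Stat.}, 48: 139--145 (2014).

\bibitem{SSZ98} Schechtman, G., Schlumprecht, Th., Zinn, J. On the Gaussian measure of the intersection of symmetric, convex sets. arXiv:math/9607210 (1996).

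\end{thebibliography}

\end{document}
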